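\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Post-Training Quantization Beyond Stochastic OPTQ:\\ Algorithms with Doubly Logarithmic and Dimension-Free Entry-wise Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
OPTQ, also called GPTQ, is a standard method for quantizing a trained neural network. Zhang, Zhang, Colbert, and Saab proved that its stochastic variant has entry-wise error $O(\sqrt{\log n})\,\delta\Gamma\le O(\sqrt{\log n})\,\delta C_\infty$. Here $\delta$ is the grid spacing, $n$ is the number of samples plus the number of features, $\Gamma$ is the largest Gram--Schmidt length of the regularized calibration matrix, and $C_\infty$ is an explicit upper bound on $\Gamma$. The logarithm is unavoidable for that algorithm. We give algorithms that do better on the same grid, with no assumption on the data or the weights. The first runs in expected cubic time and has error $O(\sqrt{\log\log n})\,\delta\Gamma$. The second runs in deterministic polynomial time and has output error at most $54\,\delta C_\infty$. The third has error at most $5\delta\Gamma$, which is optimal up to the constant, and runs in expected time $n^{O(\log n)}$. Each also controls the entries of the quantized weights. Whether $O(\delta\Gamma)$ can be reached in polynomial time remains open.
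\end{abstract}

\section{Introduction}
The cost of serving a large neural network depends heavily on the number of bits used to store its weights. Post-training quantization (PTQ) lowers this number without retraining. Given calibration data $X\in\R^{m\times N}$, it replaces each weight vector $w\in\R^N$ by a vector $q$ on a grid such that $Xq$ is close to $Xw$. Two entry-wise errors are of particular interest: $\|Xw-Xq\|_\infty$ bounds the change in every pre-activation, and $\|w-q\|_\infty$ determines how much of the grid is needed.

The OPTQ algorithm \cite{optq} rounds one coordinate at a time and uses the remaining coordinates to absorb the error. Zhang, Zhang, Colbert, and Saab \cite[Theorem 4.6]{zzcs} proved that with stochastic rounding and regularization $\lambda>0$,
\begin{equation}\label{eq:old}
\|Xw-Xq\|_\infty\le\delta\sqrt{2\pi p\log N}\,C_\infty,\qquad
\|w-q\|_\infty\le\delta\sqrt{2\pi p\log N}\,\frac{C_\infty}{\sqrt\lambda}
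\end{equation}
with probability at least $1-\sqrt2(m+N)/N^p$. Their proof also gives \eqref{eq:old} with a smaller quantity $\Gamma$ in place of $C_\infty$; both are defined in Section~\ref{sec:notation}. For the probability bound to be positive, the factor in front must be at least of order $\sqrt{\log(m+N)}$. This paper reduces or removes that factor.

\subsection{Contributions}
The table lists the guarantees in units of $\delta$, up to absolute constants, with $n=m+N$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Method & $\|Xw-Xq\|_\infty$ & $\|w-q\|_\infty$ & Expected time\\
\hline
Stochastic OPTQ \cite{zzcs} & $\sqrt{\log n}\;\Gamma$ & $\sqrt{\log n}\;\Gamma/\sqrt\lambda$ & polynomial\\
Koml\'os rounding \cite{gfl2,as} & $\max_j\|X_j\|_2$ & $1$ & polynomial\\
Theorem~\ref{thm:general}(i) & $\sqrt{\log\log n}\;\Gamma$ & $\sqrt{\log\log n}\;\Gamma/\sqrt\lambda$ & $O(nN^2)$\\
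Theorem~\ref{thm:general}(ii) & $C_\infty$ & $\sqrt{\log\log N}\;C_\infty/\sqrt\lambda$ & polynomial\\
Theorem~\ref{thm:constant} & $\Gamma$ & $\Gamma/\sqrt\lambda$ & $n^{O(\log n)}$\\
\hline
\end{tabular}
\end{center}

\paragraph{A reweighted variant of OPTQ.}
In Section~\ref{sec:reweighted}, a row whose error has grown large receives a larger weight in the Hessian, which nearly freezes that error.
\begin{itemize}
\item This replaces $\sqrt{\log n}$ by $\sqrt{\log\log n}$ in both bounds, while keeping the sharper parameter $\Gamma$.
\item Combined with a Koml\'os algorithm, it gives the first bound of \eqref{eq:old} with no dimension factor, and the second with $\sqrt{\log\log N}$.
\item A deterministic alternative makes both bounds of \eqref{eq:old} dimension-free, at the price of a logarithm of $\max_j\|X_j\|_2/C_\infty$ in the second.
\end{itemize}

\paragraph{OPTQ with learned offsets.}
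In Section~\ref{sec:offsets}, each weight is shifted before rounding by a polynomial of degree $O(\log n)$ in the earlier rounding errors. Suitable polynomials can be found by convex optimization, and they replace the dimension factor by $5$ in both bounds.

\paragraph{Lower bounds.}
Appendix~\ref{app:adversarial} shows that stochastic OPTQ does incur the factor $\sqrt{\log N}$, so the algorithm has to change. It also records that no algorithm can replace $5$ by less than $(1+\sqrt2)/2$.

\subsection{Preliminaries and Notation}\label{sec:notation}
The alphabet is $\delta\Z$, as in \eqref{eq:old}. We write $X_j$ for column $j$ of $X$, and $X_{\ge j}$, $X_{\le j}$ for the corresponding ranges of columns; subvectors are written likewise. The pseudoinverse is $X^\dagger$, the projection onto $\mathrm{col}(X)^\perp$ is $P_{X^\perp}$, and $e_j$ is a standard basis vector. Logarithms are natural unless marked. Running times count real arithmetic operations, floors, elementary functions, and uniform samples at unit cost.

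For a matrix $X$ of full column rank, let
\[
\Gamma(X):=\max_j\|P_{X_{\ge j+1}^\perp}X_j\|_2 .
\]
For arbitrary $X\in\R^{m\times N}$ and $\lambda>0$, let $\sigma_j^2$ be the smallest eigenvalue of the $m\times m$ matrix $X_{\ge j+1}X_{\ge j+1}^\top$. The numbers $\sigma_j\geq0$ are non-increasing and vanish for $j>N-m$. Put
\begin{equation}\label{eq:C}
\widehat X:=\begin{pmatrix}X\\ \sqrt\lambda I\end{pmatrix},\qquad
C_\infty^2:=\lambda+\max_j\frac{\lambda\|X_j\|_2^2}{\sigma_j^2+\lambda}.
\end{equation}
This is the constant in \eqref{eq:old}, and the quantity $\Gamma$ above is $\Gamma(\widehat X)$. By \cite[Lemma B.1]{zzcs}, $\Gamma(\widehat X)\le C_\infty$.

\section{Background and Related Work}

\subsection{Existing Theoretical Guarantees}
The closest work is \cite{zzcs}. Stochastic rounding was used earlier in \cite{quip} to keep a variant of OPTQ within a finite grid, and discrepancy methods were applied to weight rounding in \cite{discquant}. OPTQ is equivalent to Babai's nearest plane algorithm \cite{birnick,chen}. Later analyses treat low-rank corrections \cite{lora} and generalization \cite{george}. We know of no earlier polynomial or quasi-polynomial algorithm with entry-wise error $o(\sqrt{\log n})\,\delta\Gamma$.

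In discrepancy theory, Guo, Fang, and Lu proved the Koml\'os conjecture \cite{gfl} and then gave a polynomial-time algorithm for it \cite{gfl2}. Akbas and Sra \cite{as} improved the constants. These results give error $O(\delta\max_j\|X_j\|_2)$; see Lemma~\ref{lem:komlos}. This does not recover \eqref{eq:old}, because it ignores the ability of later columns to compensate for earlier ones. For instance, if $m=\lambda=1$ and $X_j=2^{N-j}$, then $C_\infty\le\sqrt5$. Changing the lattice basis does not close the gap with $\Gamma$ (Appendix~\ref{app:adversarial}). Nor can one simply apply a Koml\'os algorithm to the Gram--Schmidt vectors, since the rounding errors available at each step depend on all earlier decisions. Online balancing algorithms \cite{adenali} do decide sequentially, but their general guarantee again contains the square root of a logarithm.

\subsection{OPTQ with a General Rounding Rule}\label{sec:rules}
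Let $X\in\R^{n\times N}$ have full column rank. Let $A$ be the matrix with columns $A_j=P_{X_{\ge j+1}^\perp}X_j/\Gamma(X)$. These columns are nonzero, orthogonal, and of norm at most one. Hence
\[
X=\Gamma(X)AR,\qquad \|A\|_{\mathrm{op}}\le1,
\]
where $R$ is lower triangular with unit diagonal. Put $\Omega=[-\frac12,\frac12]^N$.

\begin{definition}[Rounding Rule]
A \emph{rule} is a measurable map $\rho:\Omega\to\R^N$, together with measurable functions $c_t$, such that $\rho_t(\xi)$ depends only on $\xi_{\le t}$ and
\[
\rho_t(\xi)\equiv\xi_t+c_t(\xi_{\le t-1})\pmod 1 .
\]
\end{definition}

To run OPTQ with the rule $\rho$ on $w$, compute for $t=1,\dots,N$
\begin{equation}\label{eq:run}
\begin{aligned}
u_t&=\delta^{-1}\Big(w_t+\sum_{j<t}R_{tj}(w_j-q_j)\Big),\\
\xi_t&\equiv u_t-c_t(\xi_{\le t-1})\pmod1,\quad \xi_t\in[-\tfrac12,\tfrac12),\\
q_t&=\delta\big(u_t-\rho_t(\xi)\big).
\end{aligned}
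\end{equation}
The rule $\rho(\xi)=\xi$ gives ordinary OPTQ \cite[Lemma D.1]{zzcs}. For every rule, $q\in\delta\Z^N$ and $R(w-q)=\delta\rho(\xi)$, so
\begin{equation}\label{eq:error}
Xw-Xq=\delta\,\Gamma(X)A\rho(\xi).
\end{equation}

It is enough to design rules that work for uniformly random $\xi$. The reason is that any target is a difference of two random targets, a device familiar from the study of covering radii \cite{gmr}.

\begin{lemma}[Reduction to Independent Errors]\label{lem:split}
Let $\rho$ be a possibly random rule with $\P(\|A\rho(\xi)\|_\infty>b)\le\frac14$ when $\xi$ is uniform on $\Omega$ and independent of $\rho$. Fix $w$ and draw $z$ uniformly from $[0,\delta)^N$, independently of $\rho$. Let $q'$ and $q''$ be the outputs of \eqref{eq:run} on $w+z$ and on $z$. Then, with probability at least $\frac12$, the vector $q=q'-q''$ satisfies
\[
\|Xw-Xq\|_\infty\le2b\,\delta\,\Gamma(X).
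\]
\end{lemma}
\begin{proof}
Condition on $\rho$. In either run, $\xi_t$ is congruent to $z_t/\delta$ plus a function of $z_{\le t-1}$. So in each run $\xi$ is uniform on $\Omega$. Apply \eqref{eq:error} to both runs, subtract, and take a union bound.
\end{proof}

The conclusion can be checked directly. Repeating until it holds takes at most two trials on average, and the returned vector then satisfies the bound with certainty.

\section{$\ell_\infty$-Norm Error Analysis of Reweighted OPTQ}\label{sec:reweighted}
We first treat $\lambda=0$ and $X\in\R^{n\times N}$ of full column rank, and then pass to $\lambda>0$.

\subsection{The Rule and Its Error Dynamics}
Set
\[
\ell=\lceil\log(28n)\rceil\ge4,\qquad \eta=\ell^{-3},\qquad B=1+3\sqrt{\log\ell},\qquad \beta=8\sqrt{\log\ell}.
\]
Let $a_i=(a_{it})_t\in\R^N$ be row $i$ of $A$, so that $\|a_i\|_2\le1$. Write $a_i=b_i+d_i$, where $b_i$ keeps the entries of magnitude greater than $\eta$ and $d_i$ keeps the rest. Each row and each column of $(b_{it})$ has at most $\eta^{-2}$ nonzero entries.

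The rule maintains a vector $\mu_t\in\R^N$ and a set $D_t$ of \emph{protected} rows. Start from $\mu_0=0$ and $D_0=\emptyset$, and write
\[
M_t=I+\ell\sum_{i\in D_t}a_ia_i^\top .
\]
Call column $t$ \emph{light} if $\ell\sum_{i\in D_{t-1}}a_{it}^2\le1$, and \emph{heavy} otherwise. Step $t$ is as follows.
\begin{enumerate}
\item If $t$ is light, let $h_t$ minimize $h^\top M_{t-1}h$ over $h\in e_t+\mathrm{span}(e_{t+1},\dots,e_N)$, and set $\zeta_t=0$.
\item If $t$ is heavy, set $h_t=0$. Choose $\zeta_t\in\{\xi_t,\ \xi_t-\mathrm{sign}(\xi_t)\}$ to minimize $\sum_{i:\,b_{it}\ne0}\Psi_{i,t}$, taking $\xi_t$ in case of a tie, where
\[
\Psi_{i,t}=\cosh\Big(\beta\sum_{s\le t}b_{is}\zeta_s\Big)\exp\Big(-\frac{\beta^2}{8}\sum_{s\le t}b_{is}^2\Big).
\]
\item Set $\mu_t=\mu_{t-1}+\xi_th_t$ and $D_t=D_{t-1}\cup\{i:|\ip{a_i}{\mu_t}|>B\}$.
\end{enumerate}
Finally put
\begin{equation}\label{eq:rule}
\rho(\xi)=\mu_N+\zeta .
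\end{equation}
Coordinate $t$ of $\mu$ does not change after step $t$, so this is a rule with $c_t=(\mu_{t-1})_t$.

Setting aside the variables near dangerous constraints, and showing that they form small components, follows Beck's algorithmic local lemma \cite{beck}. Step 2 is Spencer's hyperbolic cosine method \cite{spencer}. The reweighting in step 1 is what makes this scheme work for a dense matrix and a prescribed order. The next two lemmas, proved in Appendix~\ref{app:reweighted}, describe its effect.

\begin{lemma}[Remaining Variance]\label{lem:variance}
For every $\xi$ and every $0\le s\le N$, we have $\sum_{t>s}h_th_t^\top\preceq2M_s^{-1}$.
\end{lemma}

Thus a row barely moves once it is protected. In particular, rows that became protected at different times all still have large error at the final time. This lets us control the whole set $D_N$ through the single subgaussian vector $A\mu_N$.

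Join two heavy columns $t,t'$ if $b_{it}b_{it'}\ne0$ for some $i$, and call the connected components \emph{clusters}.

\begin{lemma}[Structure of the Heavy Columns]\label{lem:structure}
If $\xi$ is uniform on $\Omega$, then with probability at least $1-5ne^{-\ell}$:
\begin{enumerate}
\item[(a)] $\|A\mu_N\|_\infty\le B+2$;
\item[(b)] every cluster has at most $2\ell^2$ columns;
\item[(c)] $\sum_{t\text{ heavy}}d_{it}^2\le e\ell^{-4}$ for every row $i$.
\end{enumerate}
\end{lemma}

\subsection{Entry-wise Error Bounds}
Define
\[
L(n):=10+12\sqrt{\log\lceil\log(28n)\rceil}=O\big(\sqrt{\log\log n}\big).
\]

\begin{theorem}\label{thm:loglog}
Let $X\in\R^{n\times N}$ have full column rank, and let $w\in\R^N$. A randomized algorithm using $O(nN^2)$ operations in expectation returns $q\in\delta\Z^N$ with
\[
\|Xw-Xq\|_\infty\le L(n)\,\delta\,\max_j\|P_{X_{\ge j+1}^\perp}X_j\|_2 .
\]
\end{theorem}

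\begin{proof}
We apply Lemma~\ref{lem:split} to the rule \eqref{eq:rule}. Generate $\xi$ from two independent uniform vectors $\xi',\xi''\in\Omega$ by taking $\xi_t=\xi'_t$ when $t$ is light and $\xi_t=\xi''_t$ when $t$ is heavy. The type of $t$ is decided before step $t$, so $\xi$ is uniform. The vector $\mu_N$ and the set of heavy columns depend only on $\xi'$. Fix a value of $\xi'$ for which the conclusions of Lemma~\ref{lem:structure} hold. It remains to bound $\ip{b_i}{\zeta}$ and $\ip{d_i}{\zeta}$.

\emph{Large entries.} For a cluster $U$, let $I_U$ be the set of rows $i$ with $b_{it}\ne0$ for some $t\in U$. These sets are disjoint, and $|I_U|\le2\ell^2\eta^{-2}=2\ell^8$. A row in none of them has $\ip{b_i}{\zeta}=0$.

At a heavy step, some mean-zero random variable $Z$ takes its values among the candidates for $\zeta_t$. These lie in an interval of length one, so Hoeffding's lemma gives
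\[
\E\cosh(x+yZ)\le e^{y^2/8}\cosh x\qquad(x,y\in\R).
\]
The minimizing choice does at least as well as $Z$ does on average. Hence $\sum_{i\in I_U}\Psi_{i,t}$ does not increase at steps $t\in U$. It does not increase at other steps either, because there $b_{it}\zeta_t=0$ for $i\in I_U$. It starts at $|I_U|$, so $\cosh(\beta\ip{b_i}{\zeta})\le2\ell^8e^{\beta^2/8}$ for $i\in I_U$. Therefore
\[
|\ip{b_i}{\zeta}|\le\frac{\log(4\ell^8)}{\beta}+\frac\beta8\le3\sqrt{\log\ell}.
\]

\emph{Small entries.} By induction over its steps, $(\zeta_t)_{t\in U}$ is an odd function of $(\xi''_t)_{t\in U}$ alone. For a fixed row $i$, the variables $Z_U=\sum_{t\in U}d_{it}\zeta_t$ are therefore independent and symmetric. Since $|\zeta_t|\le1$, we have $|Z_U|\le\alpha_U:=\sum_{t\in U}|d_{it}|$. By Cauchy--Schwarz and parts (b) and (c) of Lemma~\ref{lem:structure},
\[
\sum_U\alpha_U^2\le2\ell^2\cdot e\ell^{-4}=2e\ell^{-2}.
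\]
Hoeffding's inequality gives $\P(|\ip{d_i}{\zeta}|>2\mid\xi')\le2e^{-\ell^2/e}\le2e^{-\ell}$.

Altogether, with probability at least $1-7ne^{-\ell}\ge\frac34$,
\[
\|A\rho(\xi)\|_\infty\le(B+2)+3\sqrt{\log\ell}+2=L(n)/2 .
\]
Lemma~\ref{lem:split} now gives the error bound.

\emph{Cost.} Computing $A$ and $R$ takes $O(nN^2)$ operations. The nonzero part of $h_t$ is a multiple of the first column of the inverse of the principal submatrix of $M_{t-1}$ on $\{t,\dots,N\}$. This inverse changes by a rank-one update, costing $O(N^2)$, when an index is dropped or a row becomes protected. There are at most $N+n$ such updates. The remaining work is $O(nN)$ per step.
\end{proof}

\begin{theorem}[General $\ell_\infty$ Error Bounds for $\lambda>0$]\label{thm:general}
Let $X\in\R^{m\times N}$, $w\in\R^N$, and $\lambda>0$.
\begin{enumerate}
\item[(i)] In expected time $O((m+N)N^2)$ one can find $q\in\delta\Z^N$ with
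\[
\|Xw-Xq\|_\infty\le L(m+N)\,\delta\,\Gamma(\widehat X),\qquad
\|w-q\|_\infty\le L(m+N)\,\delta\,\frac{\Gamma(\widehat X)}{\sqrt\lambda}.
\]
\item[(ii)] Let $k_0=\lceil\log_2\max\{1,\max_j\|X_j\|_2/C_\infty\}\rceil$. One can find $q\in\delta\Z^N$ with
\[
\|Xw-Xq\|_\infty\le54\,\delta\,C_\infty,\qquad
\|w-q\|_\infty\le\delta+K\delta\,\frac{C_\infty}{\sqrt\lambda},
\]
where $K=\sqrt2\,L(N)$ in expected polynomial time, or $K=114(k_0+1)$ in deterministic polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Theorem~\ref{thm:loglog} applied to $\widehat X$.

For (ii), let $J$ be the number of indices with $\sigma_j^2\ge\lambda$. These indices are $1,\dots,J$, and $J<N$. By \eqref{eq:C},
\begin{equation}\label{eq:columns}
\|X_j\|_2^2\le2(C_\infty^2-\lambda)\frac{\sigma_j^2}{\lambda}\quad(j\le J),\qquad
\|X_j\|_2^2\le2C_\infty^2\quad(j>J).
\end{equation}
We will find $w'$ such that
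\begin{equation}\label{eq:kernel}
Xw'=Xw,\qquad w'_{\le J}\in\delta\Z^J,\qquad \|w-w'\|_\infty\le K\delta C_\infty/\sqrt\lambda .
\end{equation}
Given $w'$, round its last $N-J$ coordinates by Lemma~\ref{lem:komlos}. Each moves by at most $\delta$, and by \eqref{eq:columns} the output error is at most $38\sqrt2\,\delta C_\infty\le54\,\delta C_\infty$. This proves (ii). If $J=0$, take $w'=w$. Assume from now on that $J\ge1$.

\emph{Randomized construction.} The matrix
\[
Y=\begin{pmatrix}I_J\\-X_{\ge J+1}^\dagger X_{\le J}\end{pmatrix}\in\R^{N\times J}
\]
has full column rank, and $XY=0$ because $\sigma_J>0$. For $j\le J$, consider
\[
u=e_j-\begin{pmatrix}0\\X_{\ge j+1}^\dagger X_j\end{pmatrix}\in\ker X,\qquad
\|u\|_2^2\le1+\frac{\|X_j\|_2^2}{\sigma_j^2}\le\frac{2C_\infty^2}{\lambda}.
\]
The vector $Yu_{\le J}$ is the shortest element of $\ker X$ whose first $J$ coordinates equal those of $u$. It also lies in $Y_j+\mathrm{col}(Y_{\ge j+1})$. Hence $\Gamma(Y)\le\sqrt2\,C_\infty/\sqrt\lambda$. Apply Theorem~\ref{thm:loglog} to $Y$ and $w_{\le J}$, obtaining $p\in\delta\Z^J$. Then $w'=w-Y(w_{\le J}-p)$ satisfies \eqref{eq:kernel} with $K=\sqrt2\,L(N)$.

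\emph{Deterministic construction.} Group the indices $j\le J$ by the value of
\[
k=\min\big\{k_0,\lfloor\log_2(\sigma_j/\sqrt\lambda)\rfloor\big\}.
\]
This gives at most $k_0+1$ intervals. Consider one with value $k$ and last index $r$. Then $\sigma_r\ge2^k\sqrt\lambda$. Each $j$ in the interval has $\|X_j\|_2\le\sqrt8\cdot2^kC_\infty$, by \eqref{eq:columns} if $k<k_0$ and by the definition of $k_0$ otherwise. So the vectors
\[
u^{j}=e_j-\begin{pmatrix}0\\X_{\ge r+1}^\dagger X_j\end{pmatrix}\in\ker X
\]
have squared norm at most $1+8C_\infty^2/\lambda\le9C_\infty^2/\lambda$. Start from $w'=w$ and process the intervals from left to right. For the current interval, Lemma~\ref{lem:komlos} gives $p_j\in\delta\Z$ with
\[
\Big\|\sum_j(w'_j-p_j)u^j\Big\|_\infty\le114\,\delta C_\infty/\sqrt\lambda .
\]
Subtracting this sum from $w'$ puts the interval on the grid and leaves earlier coordinates unchanged. At the end, \eqref{eq:kernel} holds with $K=114(k_0+1)$.
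\end{proof}

\subsection{Insights and Practical Implications}

\begin{remark}[Layers and finite alphabets]
The bounds hold with certainty for each weight vector, so they hold entry-wise for a whole layer with no dependence on its width. If $\lambda$ is comparable to $\Gamma(\widehat X)^2$, part (i) shows that the alphabet need only extend $O(\sqrt{\log\log(m+N)})$ grid steps beyond the range of the weights.
\end{remark}

\begin{remark}[Comparison of the two parts]
When $m\ge N$ we have $J=0$, and part (ii) is just Koml\'os rounding. Its content lies in the case $m<N$. Part (i) is informative for all shapes, since $\Gamma(\widehat X)$ can be much smaller than $C_\infty$.
\end{remark}

\begin{remark}[Constants and cost]
The gain over \eqref{eq:old} is asymptotic. At present layer sizes, our unoptimized constants exceed the factor in \eqref{eq:old}. Also, the matrices $M_t$ differ between weight vectors, so the cubic cost is paid for each of them.
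\end{remark}

\section{$\ell_\infty$-Norm Error Analysis of OPTQ with Learned Offsets}\label{sec:offsets}
We now remove the dimension factor entirely while keeping $\Gamma$. Call $\rho$ an \emph{offset rule} if $\rho_t(\xi)=\xi_t+c_t(\xi_{\le t-1})$ for all $t$. In \eqref{eq:run}, such a rule subtracts $\delta c_t$ from the current weight and rounds to the nearest grid point.

\begin{proposition}[Existence of Good Offsets]\label{prop:exist}
If $A\in\R^{n\times N}$ has independent columns of norm at most one, there is an offset rule $\rho^*$ with $\|A\rho^*(\xi)\|_\infty<2$ for every $\xi\in\Omega$.
\end{proposition}

The proof, in Appendix~\ref{app:exist}, adapts the method of \cite{gfl,as} and is not algorithmic. What makes the proposition useful is that offset rules form an affine space on which the error is convex. We can therefore smooth $\rho^*$, truncate it to low degree as in \cite{lmn}, and search for the result by convex optimization.

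\begin{theorem}[Dimension-Free $\ell_\infty$ Error Bound]\label{thm:constant}
Let $X\in\R^{n\times N}$ have full column rank, with $n\ge2$, and let $w\in\R^N$. In expected time $n^{O(\log n)}$ one can find $q\in\delta\Z^N$ with $\|Xw-Xq\|_\infty\le5\delta\,\Gamma(X)$.

Consequently, for any $X\in\R^{m\times N}$ and $\lambda>0$, in expected time $(m+N)^{O(\log(m+N))}$ one can find $q\in\delta\Z^N$ with
\[
\|Xw-Xq\|_\infty\le5\delta\,\Gamma(\widehat X),\qquad
\|w-q\|_\infty\le5\delta\,\frac{\Gamma(\widehat X)}{\sqrt\lambda}.
\]
\end{theorem}

\begin{proof}
The second statement is the first applied to $\widehat X$. For the first, let $A$ be as in Section~\ref{sec:rules}, let $\xi$ be uniform on $\Omega$, and put $k=\lceil\log_3(1024n)\rceil$.

\emph{A rule of low degree.} For $x\in\Omega$, let $f(x)=\E\rho^*(\varepsilon/2)$, where the signs $\varepsilon_t\in\{\pm1\}$ are independent with means $2x_t$. Then $f_t(x)-x_t$ is a multilinear polynomial in $x_{\le t-1}$, and $\|Af\|_\infty<2$ throughout $\Omega$. Expand
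\[
f(x)=\sum_{S\subseteq\{1,\dots,N\}}f_S\prod_{s\in S}(2x_s),\qquad f_S\in\R^N .
\]
Parseval's identity on the vertices of $\Omega$ gives $\sum_S\|Af_S\|_2^2\le4n$. Under the uniform law on $\Omega$, the same monomials are orthogonal with squared norms $3^{-|S|}$. Let $g^*$ be the part of $f$ of degree at most $k$. It is an offset rule, and
\begin{equation}\label{eq:trunc}
\E\|A(f-g^*)(\xi)\|_2^2\le4n\,3^{-k}\le\frac1{256},\qquad
\E\|Ag^*(\xi)\|_2^2\le4n .
\end{equation}

\emph{A convex problem.} The functions $\chi_S(\xi)=\prod_{s\in S}(\sqrt{12}\,\xi_s)$ are orthonormal. Consider the offset rules and the loss
\[
g^\theta_t(\xi)=\xi_t+\frac1{\|A_t\|_2}\sum_{\substack{S\subseteq\{1,\dots,t-1\}\\|S|\le k}}\theta_{t,S}\,\chi_S(\xi),\qquad
F(\theta,\xi)=\big(\|Ag^\theta(\xi)\|_\infty-2\big)_+ .
\]
Write $\bar F(\theta)=\E F(\theta,\xi)$ and $g^*=g^{\theta^*}$. Since the columns of $A$ are orthogonal, $\|\theta\|_2^2\le\E\|Ag^\theta(\xi)\|_2^2$. So \eqref{eq:trunc} gives
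\[
\|\theta^*\|_2^2\le4n,\qquad \bar F(\theta^*)\le\tfrac1{16}.
\]
The loss is convex in $\theta$. It is $G$-Lipschitz with $G^2=(3(N+1))^k$, by orthogonality and Cauchy--Schwarz: for each $t$ there are at most $(N+1)^k$ sets $S$, and $\chi_S^2\le3^k$.

\emph{Solving it.} Start at $\theta^0=0$ and set $\theta^{j+1}=\theta^j-\gamma v^j$, where $v^j$ is a subgradient of $F(\cdot,\xi^j)$ at $\theta^j$ and $\xi^j$ is a fresh uniform sample. The usual estimate for stochastic subgradient descent reads
\[
\E\|\theta^{j+1}-\theta^*\|_2^2\le\E\|\theta^j-\theta^*\|_2^2-2\gamma\,\E\big[\bar F(\theta^j)-\bar F(\theta^*)\big]+\gamma^2G^2 .
\]
Take $\gamma=1/(16G^2)$ and $T=1024nG^2$, and let $\bar\theta$ be the average of $\theta^0,\dots,\theta^{T-1}$. Summing over $j$ and using convexity,
\[
\E\bar F(\bar\theta)\le\frac1{16}+\frac{4n}{2\gamma T}+\frac{\gamma G^2}2=\frac18 .
\]
By Markov's inequality, the random rule $g^{\bar\theta}$ satisfies the hypothesis of Lemma~\ref{lem:split} with $b=5/2$. Both $T$ and the cost of one iteration are $n^{O(\log n)}$. The algorithm never evaluates $\rho^*$.
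\end{proof}

\begin{remark}[The optimal constant]
If running time is ignored, Proposition~\ref{prop:exist} and \eqref{eq:error} give the same bounds with $2$ in place of $5$. By Appendix~\ref{app:adversarial}, the best possible constant lies between $(1+\sqrt2)/2$ and $2$.
\end{remark}

\section{Conclusions and Future Work}
The factor $\sqrt{\log n}$ in the entry-wise analysis of OPTQ is a feature of stochastic rounding that other algorithms can avoid. In polynomial time, it drops to $\sqrt{\log\log n}$ relative to $\Gamma$ and disappears from the output bound relative to $C_\infty$. In quasi-polynomial time, it disappears from both bounds relative to $\Gamma$. We have not obtained this last guarantee in polynomial time, and this is the main question left open. We have also not tested reweighting on trained networks.

\appendix

\section{Proofs of Lemmas for Reweighted OPTQ}\label{app:reweighted}

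\subsection{Proof of Lemma~\ref{lem:variance}}
For $M\succ0$, let $G_t(M)$ be the inverse of its principal submatrix on $\{t+1,\dots,N\}$, padded with zeros. Equivalently,
\[
y^\top G_t(M)y=\max\big\{2\ip yu-u^\top Mu:\ u\in\mathrm{span}(e_{t+1},\dots,e_N)\big\}.
\]
So $G_t(M)$ is non-increasing in both $t$ and $M$, and $0\preceq G_t(M)\preceq M^{-1}$.

Suppose $t$ is light. By minimality, $h_t$ is $M_{t-1}$-orthogonal to $e_{t+1},\dots,e_N$. Splitting the maximum accordingly gives
\[
G_{t-1}(M_{t-1})=G_t(M_{t-1})+\frac{h_th_t^\top}{h_t^\top M_{t-1}h_t}.
\]
The denominator is at most $e_t^\top M_{t-1}e_t\le2$. Since $M_t\succeq M_{t-1}$, it follows that
\[
h_th_t^\top\preceq2\big(G_{t-1}(M_{t-1})-G_t(M_t)\big).
\]
This also holds for heavy $t$, where the left side is zero. Summing over $t>s$ proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:structure}}
A uniform variable on $[-\frac12,\frac12]$ has moment generating function at most $e^{x^2/24}$. Hence, if each $y_t$ is determined by $\xi_{\le t-1}$ and $\sum_ty_t^2\le V$ always, the exponential supermartingale bound gives
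\begin{equation}\label{eq:azuma}
\P\Big(\sum_ty_t\xi_t\ge x\Big)\le e^{-6x^2/V}\qquad(x\ge0).
\end{equation}

\emph{Step 1: protected rows stay put.} If row $i$ first becomes protected at time $s$, then $M_s\succeq I+\ell a_ia_i^\top$, and Lemma~\ref{lem:variance} gives $\sum_{t>s}\ip{a_i}{h_t}^2\le2/\ell$. Apply \eqref{eq:azuma} with $y_t=\pm\mathbf 1_{\{i\in D_{t-1}\}}\ip{a_i}{h_t}$. Except with probability $2ne^{-3\ell}$, every protected row satisfies $|\ip{a_i}{\mu_N-\mu_s}|\le1$.

Also $\|h_t\|_2^2\le2$, so one step changes $\ip{a_i}{\mu_t}$ by at most $1$. Thus $B<|\ip{a_i}{\mu_s}|\le B+1$. Rows that are never protected end with error at most $B$. Outside the exceptional event we obtain (a), and moreover
\begin{equation}\label{eq:DE}
D_N\subseteq E:=\{i:|\ip{a_i}{\mu_N}|\ge B-1\}.
\end{equation}

\emph{Step 2: the set $E$ is sparse.} Fix a nonempty set $S$ of rows and a choice of signs, and let $v=\sum_{i\in S}\pm a_i$. Since $\|A\|_{\mathrm{op}}\le1$, we have $\|v\|_2^2\le|S|$. Lemma~\ref{lem:variance} with $s=0$ gives $\sum_t\ip v{h_t}^2\le2|S|$. Apply \eqref{eq:azuma} with $x=(B-1)|S|$ and sum over the signs:
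\begin{equation}\label{eq:product}
\P(S\subseteq E)\le2^{|S|}e^{-3(B-1)^2|S|}=p^{|S|},\qquad p:=2\ell^{-27}.
\end{equation}

Next let $0\le\gamma_i\le\eta^2$ be fixed numbers with $\sum_i\gamma_i\le1$. By \eqref{eq:product},
\[
\E\Big(\sum_{i\in E}\gamma_i\Big)^\ell
\le\sum_{i_1,\dots,i_\ell}\gamma_{i_1}\cdots\gamma_{i_\ell}\,p^{|\{i_1,\dots,i_\ell\}|}
\le\big(p+(\ell-1)\eta^2\big)^\ell\le\ell^{-5\ell}.
\]
For the middle inequality, sum over the last index first: new values contribute at most $p$, and repeated values at most $(\ell-1)\eta^2$. By Markov's inequality, $\sum_{i\in E}\gamma_i\le e\ell^{-5}$ except with probability $e^{-\ell}$.

We use this with $\gamma_i=d_{it}^2$ for each column $t$, and with $\gamma_i=\sum_ta_{it}^2d_{jt}^2$ for each row $j$. Both choices are admissible because the rows and columns of $A$ have norm at most one. As $N\le n$, except with probability $2ne^{-\ell}$ we have
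\begin{equation}\label{eq:loads}
\sum_{i\in E}d_{it}^2\le e\ell^{-5}\ \text{ for all }t,\qquad
\sum_td_{jt}^2\sum_{i\in E}a_{it}^2\le e\ell^{-5}\ \text{ for all }j .
\end{equation}

Finally, call distinct rows $i,i'$ \emph{adjacent} if $b_{it}b_{jt}b_{jt'}b_{i't'}\ne0$ for some $t,j,t'$. This fixed graph has degree at most $\Delta=\eta^{-8}=\ell^{24}$. It has at most $n(4\Delta)^\ell$ connected sets of size $\ell$, since there are at most $4^\ell$ rooted plane trees of that size, each with at most $n\Delta^{\ell-1}$ embeddings. By \eqref{eq:product}, the probability that $E$ contains such a set is at most $n(8\ell^{-3})^\ell\le ne^{-\ell}$.

\emph{Step 3: conclusion.} The exceptional events have total probability at most $5ne^{-\ell}$. Assume that none occurs. By \eqref{eq:DE}, every heavy column has $\sum_{i\in E}a_{it}^2>1/\ell$. The second bound in \eqref{eq:loads} then gives (c). The first, together with $e\ell^{-5}\le1/(2\ell)$, gives
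\[
\sum_{i\in E}b_{it}^2\ge\frac1{2\ell}\qquad\text{for every heavy }t .
\]

For a cluster $U$, let $E_U$ be the set of $i\in E$ with $b_{it}\ne0$ for some $t\in U$. Every column of $U$ contributes at least one row to $E_U$. Two rows contributed by the same column, or by joined columns, are equal or adjacent. So $E_U$ is connected, and therefore $|E_U|<\ell$. Hence
\[
\frac{|U|}{2\ell}\le\sum_{t\in U}\sum_{i\in E_U}b_{it}^2\le|E_U|<\ell,
\]
which proves (b).\qed

\section{Proof of Proposition~\ref{prop:exist}}\label{app:exist}
The use of symmetrization and eigenvalue convexity in a backward recursion of convex sets is due to \cite{gfl}, who build on Banaszczyk's recursion and on a product of cosines used by Smirnov and Vershynin. We use quadratic energies, as in \cite{as}. Our recursion differs in that it projects out one coordinate at each step, and we close it by comparison with the Airy equation.

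For a nonempty bounded open convex set $K\subset\R^t$ and $\tau\in(0,\infty)^t$, let
\[
\Lambda_\tau(K)=\inf_{0\ne\psi\in H_0^1(K)}\frac{\sum_j\tau_j\int(\partial_j\psi)^2}{\int\psi^2},\qquad |\tau|=\sum_j\tau_j .
\]
After rescaling the coordinates, this is the first Dirichlet eigenvalue. It does not increase when $K$ grows. We use three classical facts.
\begin{enumerate}
\item[(F1)] $\Lambda_\tau((1-\theta)K+\theta K')\le(1-\theta)\Lambda_\tau(K)+\theta\Lambda_\tau(K')$ for $0\le\theta\le1$ \cite[Theorem 6.2]{bl}.
\item[(F2)] Steiner symmetrization in a coordinate direction does not increase $\Lambda_\tau$ \cite{ps}.
\item[(F3)] Let $-\alpha=-1.0187\ldots$ be the largest zero of $\mathrm{Ai}'$ \cite{dlmf}. For $a>0$, $\gamma\ge0$, and $\varphi\in C_c^\infty(\R)$,
\[
\int\big(a\varphi'(s)^2+\gamma|s|\varphi(s)^2\big)\,ds\ge\alpha\,a^{1/3}\gamma^{2/3}\int\varphi^2 .
\]
Indeed, $\mathrm{Ai}(|s|-\alpha)$ is a positive eigenfunction of $-d^2/ds^2+|s|$ with eigenvalue $\alpha$, so it is the ground state. The general case follows by scaling.
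\end{enumerate}

Let $K_N=\{r\in\R^N:\|Ar\|_\infty<2\}$. For $t\ge2$, let $K_{t-1}$ be the set of $y\in\R^{t-1}$ for which the chord $\{s:(y,s)\in K_t\}$ has length greater than one. Chord length is concave and continuous on the projection of $K_t$, so these sets are bounded, open, and convex. With $\kappa=\pi^2/16$, we prove by backward induction that
\begin{equation}\label{eq:invariant}
K_t\ne\emptyset\quad\text{and}\quad\Lambda_\tau(K_t)\le\kappa|\tau|\ \text{ for all }\tau\in(0,\infty)^t .
\end{equation}

\emph{The case $t=N$.} Let $\Phi(x)=\prod_i\cos(\pi x_i/4)$ on $(-2,2)^n$, extended by zero. Then $\int\nabla\Phi\nabla\Phi^\top=\kappa I\int\Phi^2$, so
\[
\sum_j\tau_j\int\ip{A_j}{\nabla\Phi}^2\le\kappa|\tau|\int\Phi^2 .
\]
Substitute $x=y+Ar$ with $y\perp\mathrm{col}(A)$. By Fubini's theorem, for some $y$ the function $r\mapsto\Phi(y+Ar)$ is nonzero and has Rayleigh quotient at most $\kappa|\tau|$. It is Lipschitz and vanishes outside $K^y=\{r:\|y+Ar\|_\infty<2\}$. Hence $\Lambda_\tau(-K^y)=\Lambda_\tau(K^y)\le\kappa|\tau|$. Since $\frac12K^y+\frac12(-K^y)\subseteq K_N$, fact (F1) gives \eqref{eq:invariant}.

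\emph{The inductive step.} Assume \eqref{eq:invariant} for $K_t$. Let $2u_0$ be the supremum of its chord lengths in direction $e_t$. The one-dimensional Poincar\'e inequality gives $\Lambda_\tau(K_t)\ge\tau_t\pi^2/(2u_0)^2$. Letting $\tau_t\to\infty$ shows that $u_0\ge2$. For $t=1$, this says that $K_1$ is an interval of length at least $4$.

Now let $t\ge2$ and fix $\tau'\in(0,\infty)^{t-1}$. For $0\le u<u_0$, let $H_u$ be the set of $y$ whose chord is longer than $2u$, and put $g(u)=\Lambda_{\tau'}(H_u)$. Then $K_{t-1}=H_{1/2}\ne\emptyset$. Concavity of chord length gives
\[
(1-\theta)H_u+\theta H_v\subseteq H_{(1-\theta)u+\theta v}.
\]
So $g$ is convex by (F1). It is also non-decreasing. Hence there is $\gamma\ge0$ with $g(u)\ge g(\frac12)+\gamma(u-\frac12)$ on $[0,u_0)$.

The Steiner symmetral of $K_t$ is $K^*=\{(y,s):|s|<u_0,\ y\in H_{|s|}\}$. For $\psi\in C_c^\infty(K^*)$ and $\tau=(\tau',a)$, apply the definition of $g$ on each slice and then (F3) on each vertical line:
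\[
\sum_j\tau_j\int(\partial_j\psi)^2\ge\int\big(g(|s|)\psi^2+a(\partial_s\psi)^2\big)
\ge\Big(g(\tfrac12)-\frac\gamma2+\alpha a^{1/3}\gamma^{2/3}\Big)\int\psi^2 .
\]
Together with (F2) and \eqref{eq:invariant}, this gives for every $a>0$
\[
g(\tfrac12)\le\kappa|\tau'|+\kappa a+\frac\gamma2-\alpha a^{1/3}\gamma^{2/3}.
\]
If $\gamma=0$, let $a\to0$. Otherwise take $a=27\gamma/64$, so that the last three terms sum to
\[
\gamma\Big(\frac{27\pi^2}{1024}+\frac12-\frac{3\alpha}4\Big)<\gamma\,(0.261+0.5-0.763)<0 .
\]
In both cases $\Lambda_{\tau'}(K_{t-1})=g(\frac12)\le\kappa|\tau'|$, which completes the induction.

\emph{The rule.} Let $c_1$ be the midpoint of $K_1$. Given $\rho^*_{\le t-1}\in K_{t-1}$, let $c_t$ be the midpoint of the chord of $K_t$ above this point; it depends continuously on the point. Each of these intervals is longer than one, so $\rho^*_t=c_t+\xi_t$ satisfies $\rho^*_{\le t}\in K_t$ whenever $|\xi_t|\le\frac12$. Thus $\rho^*(\xi)\in K_N$.\qed

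\section{An Auxiliary Lemma}
Akbas and Sra \cite[Theorem 3.1]{as} give a deterministic algorithm with the following guarantee. For any real matrix $V$ whose columns have norm at most one, it finds signs $\varepsilon$ with $\|V\varepsilon\|_\infty<37.54$ in polynomially many arithmetic operations. The standard reduction of \cite{lsv} turns this into a rounding statement. It is used only in Theorem~\ref{thm:general}(ii), and using \cite{gfl2} instead would change only the constants.

\begin{lemma}\label{lem:komlos}
Given $V\in\R^{n\times d}$ and $x\in\R^d$, one can find in deterministic polynomial time $p\in\delta\Z^d$ with $\|x-p\|_\infty\le\delta$ and $\|V(x-p)\|_\infty\le38\,\delta\max_j\|V_j\|_2$.
\end{lemma}
\begin{proof}
After scaling and subtracting integer parts, assume that $\delta=1$, $\max_j\|V_j\|_2=1$, and $x\in[0,1)^d$. Truncate $x$ to $r=\lceil\log_2(4d)\rceil$ binary digits. This changes $Vx$ by at most $1/4$ in each entry. For $k=r,\dots,1$, sign the columns whose coordinates are odd multiples of $2^{-k}$, and add $2^{-k}\varepsilon_j$ to those coordinates. All coordinates stay in $[0,1]$ and become multiples of $2^{-k+1}$. The final vector is integral, and the total error is at most $\frac14+37.54\sum_{k\ge1}2^{-k}<38$.
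\end{proof}

\section{Adversarial Constructions}\label{app:adversarial}

\subsection{The logarithm is necessary for stochastic OPTQ}
Let $N=k4^k$. Let $X$ be block diagonal with $4^k$ orthogonal $k\times k$ blocks, each having first row $k^{-1/2}(1,\dots,1)$. Let every entry of $w$ be $\delta/2$. Here $\Gamma(\widehat X)=C_\infty=\sqrt{1+\lambda}$.

The Hessian is a multiple of the identity, so stochastic OPTQ makes independent errors $\pm\delta/2$. Except with probability
\[
(1-2^{-k})^{4^k}\le e^{-2^k}\le e^{-N^{1/3}},
\]
all errors in some block are positive. In that case $\|Xw-Xq\|_\infty\ge\frac\delta2\sqrt k\ge\frac\delta2\sqrt{\log_8N}$. Polynomially many restarts therefore do not help.

\subsection{A lower bound for every algorithm}
We use the tree construction of Kunisky \cite{kunisky}. Index the rows of $X$ by the leaves of a complete binary tree of depth $k$, and the columns by its internal nodes. A node with $2^j$ leaves below it has entries $2^{-j/2}$ on its left subtree, $-2^{-j/2}$ on its right subtree, and zero elsewhere. The columns are orthonormal, so $\Gamma(X)=1$.

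Let every entry of $w$ be $\delta/2$. For any $q\in\delta\Z^N$, all entries of $w-q$ have magnitude at least $\delta/2$. Descend from the root, always entering the subtree on which the current node contributes positively to $X(w-q)$. At the leaf reached, the error is at least $\frac\delta2\sum_{j=1}^k2^{-j/2}$. This tends to $\delta(1+\sqrt2)/2$ as $k\to\infty$.

\subsection{A change of basis does not suffice}
Let $X$ have columns $(1,\frac12,\dots,\frac12)^\top,e_2,\dots,e_N$, so that $\Gamma(X)=1$. Every basis of the lattice $X\Z^N$ contains a vector with odd first coordinate. All other coordinates of that vector lie in $\frac12+\Z$, so its norm is at least $\sqrt N/2$. In any basis, the bound of Lemma~\ref{lem:komlos} thus exceeds $\delta\,\Gamma(X)$ by a factor of order at least $\sqrt N$.

\end{document}
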